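# The Exact Worst-Case Gap Between Distributed and Centralized Kalman Filters in Output-Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed Kalman filter of Marelli, Zamani and Fu, designed for linear time-invariant Gaussian subsystems that interact only by feeding back their measurements. We assume that the noises are independent across nodes, that each node has nonsingular initial and measurement noise covariances, and that at least two output matrices are nonzero. For each node and each time, we compute exactly the largest mean-square gap between the distributed and centralized estimates over all initial cross-correlations of a given strength. Among schemes that do not know these correlations, no linear one has a smaller worst case, and no nonlinear one gains more than a factor of 23. For the whole network, we determine the worst case over all correlations up to universal constants. At every detectable node we find the exact order in time of the worst-case gap, without assuming stabilizability. Finally, the gap vanishes for all initial correlations, singular ones included, if and only if all nodes are detectable and at most one has an unexcited mode outside the closed unit disc.

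## 1. Introduction

Agents in a formation often steer their states by feeding back noisy measurements received from nearby agents. Each agent then needs an estimate of its own state, preferably without a fusion center. Marelli, Zamani and Fu [1] (see also the journal version with Ninness [2]) treat the received measurements as known inputs, so that each node runs a Kalman filter of its own dimension. Their main result [1, Theorem 8] concerns the covariance $\Delta_k$ of the difference between the centralized and distributed estimates. It states that, for every $\epsilon>1$,

$$\|\Delta_k\|\le A_\epsilon\big(\epsilon\rho(\bar H)\big)^k+B_\epsilon\upsilon^k. \tag{1}$$

Here $\rho(\bar H)$ is the spectral radius of the steady-state error dynamics and $\upsilon$ is a Riemannian contraction factor. The constants depend on the whole network. They involve the inverses of the initial covariance, the process noise covariance and $C^\top R^{-1}C$.

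The problem is related to how a Kalman filter forgets its initialization. Formulas for changing the initial covariance go back to Lainiotis [3] and Ljung and Kailath [4]. For controllable and observable systems, Del Moral and Horton [5] give a Floquet-type formula, by which two Riccati solutions differ by $O(\|\bar H^k\|^2)$. This already yields the rate $\rho(\bar H)^2$ for a fixed network of that kind, and we do not claim that consequence as new.

Riccati convergence without stabilizability is treated in [6], and characterized in continuous time by Callier and Winkin [7]. Rawlings, Quah and Müller [8] characterize the asymptotic stability of a single filter with a singular initial covariance. Models without process noise are analyzed in [9]. For such models, under hyperbolicity and weak coupling, [10] bounds the deviation from a block diagonal Riccati solution uniformly in the number of blocks.

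To our knowledge, these works do not determine how much a node can lose by ignoring its correlation with the others. Under the assumptions of Section 2, we replace (1) by the following results.

- Theorem 4 gives the exact worst-case gap at each node, time and correlation strength. The rest of the network enters through one scalar. Proposition 6 shows that this value is minimax among linear schemes that do not know the cross-correlations, and within a factor of 23 among all such schemes.
- Theorem 7 gives the maximum of $\|\Delta_k\|$ over all cross-correlations, within a factor of 5 on either side.
- Theorem 11 gives the exact order of the worst-case gap at any detectable node, with constants depending on that node alone.
- Theorem 13 gives necessary and sufficient conditions for convergence at a node. When singular correlations are allowed, the condition compares the unexcited modes of that node with those of the others.

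Section 2 gives the model, and Sections 3 and 4 recall the two filters. Section 5 contains the results and their proofs. Section 6 works out examples, and Section 7 concludes.

## 2. System Description

For $i=1,\dots,N$ and $k\ge0$, node $i$ obeys

$$x^{(i)}_{k+1}=A^{(i)}x^{(i)}_k+\sum_{j\in\mathcal N_i}L^{(i,j)}y^{(j)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C^{(i)}x^{(i)}_k+v^{(i)}_k,$$

where $\mathcal N_i$ is its set of neighbors. The vectors $w^{(i)}_k\sim\mathcal N(0,Q^{(i)})$, $v^{(i)}_k\sim\mathcal N(0,R^{(i)})$ and the stacked initial state $x_0\sim\mathcal N(0,P)$ are mutually independent. In stacked form,

$$x_{k+1}=Ax_k+Ly_k+w_k,\qquad y_k=Cx_k+v_k, \tag{2}$$

with $A,C,Q,R$ block diagonal.

**Standing assumptions.** We have $Q^{(i)}\ge0$ and $R^{(i)}>0$, and the diagonal blocks $P_i$ of $P$ are positive definite. At least two of the $C^{(i)}$ are nonzero.

We fix the $P_i$ and put $P^\star=\operatorname{diag}(P_1,\dots,P_N)$. Let $\mathcal P$ be the set of all $P\ge0$ with these diagonal blocks. The index $-i$ denotes the group of all nodes other than $i$. The largest canonical correlation between $x_0^{(i)}$ and $x_0^{(-i)}$ is

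$$r_i(P)=\big\|P_i^{-1/2}P_{i,-i}(P_{-i}^\dagger)^{1/2}\big\|\in[0,1].$$

**Remark 1.** We have $r_i(P)=0$ exactly when $x_0^{(i)}$ is independent of the other initial states, and $r_i(P)<1$ whenever $P>0$. The value $1$ occurs when nodes share an unknown quantity, such as a common bias.

Matrix norms are spectral norms and $\mathcal E$ denotes expectation. We write $a_k\asymp b_k$ if $c^{-1}b_k\le a_k\le cb_k$ for some $c>0$ and all large $k$. For matrices this refers to the positive semidefinite order.

## 3. Centralized Kalman Filter

For $X\ge0$, let $K(X)=AXC^\top(CXC^\top+R)^{-1}$ and $H(X)=A-K(X)C$. Define $\Sigma_k(X)$, $\Psi_k(X)$ and $W_k(X)$ by $\Sigma_0=X$, $\Psi_0=I$ and

$$\Sigma_{k+1}=H(\Sigma_k)\Sigma_kA^\top+Q,\qquad \Psi_{k+1}=H(\Sigma_k)\Psi_k,$$

$$W_k=\sum_{l<k}\Psi_l^\top C^\top(C\Sigma_lC^\top+R)^{-1}C\Psi_l. \tag{3}$$

A superscript $(i)$ or $(-i)$ indicates the same objects built from the parameters of that node or group.

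Let $Y_k$ stack $y_0,\dots,y_{k-1}$. The centralized estimate $\hat x_k=\mathcal E(x_k\mid Y_k)$ has error covariance $\Sigma_k(P)$ and satisfies

$$\hat x_{k+1}=A\hat x_k+Ly_k+K(\Sigma_k(P))(y_k-C\hat x_k),\qquad \hat x_0=0. \tag{4}$$

## 4. Distributed Kalman Filter

The estimate $\hat x_k^\star$ of [1] is obtained by replacing $P$ with $P^\star$ in (4). The gains are then block diagonal, so node $i$ needs only its own parameters and the measurements of itself and its neighbors. Let

$$\tilde x_k=\hat x_k-\hat x_k^\star,\qquad \Delta_k=\mathcal E(\tilde x_k\tilde x_k^\top).$$

This is the matrix in (1), with the time origin placed at the first measurement. We denote its $i$-th diagonal block by $\Delta_k^{(i)}$. The worst-case gap at node $i$, for correlation strength $r\in[0,1]$, is

$$g_{i,k}(r)=\sup\big\{\|\Delta_k^{(i)}\|:\ P\in\mathcal P,\ r_i(P)\le r\big\}.$$

## 5. Optimality analysis

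Sections 5.1–5.3 treat a fixed time $k\ge1$, and Sections 5.4–5.6 let $k\to\infty$.

We first remove the coupling. Let $d_0=0$ and $d_{k+1}=Ad_k+Ly_k$. The pair $(x_k-d_k,\ y_k-Cd_k)$ obeys (2) with $L=0$. The new measurements are a causal linear function of the old ones, with a causal inverse, and this function does not depend on $P$. Both estimates are shifted by $d_k$, so $\tilde x_k$ is unchanged. We therefore **take $L=0$ in all proofs**.

### 5.1. The gap at one node

The first lemma is the classical partitioned form of the filter [3, 4].

**Lemma 2.** *Consider a node, a group of nodes or the whole network, with $L=0$. Let $\Phi_k=\Psi_k(0)$ and $\Omega_k=W_k(0)$. For $X\ge0$,*

$$\Psi_k(X)=\Phi_k(I+X\Omega_k)^{-1},\qquad W_k(X)=\Omega_k(I+X\Omega_k)^{-1}, \tag{5}$$

$$\Sigma_k(X)=\Sigma_k(0)+\Phi_k(I+X\Omega_k)^{-1}X\Phi_k^\top. \tag{6}$$

*There is a linear function $\eta$ of $Y_k$, sufficient for $x_0$, whose law given $x_0$ is $\mathcal N(\Omega_kx_0,\Omega_k)$. The filter initialized with covariance $X$ returns $\Lambda Y_k+\Psi_k(X)X\eta$, where $\Lambda$ and $\eta$ do not depend on $X$.*

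*Proof.* Write $Y_k=\mathcal Ox_0+n$, where $n$ is independent of $x_0$ and has covariance $V>0$. Regressing $x_k-A^kx_0$ on $n$ gives $x_k=\Phi x_0+\Lambda Y_k+\varepsilon$, with $\varepsilon$ independent of $(x_0,n)$. Put $\Omega=\mathcal O^\top V^{-1}\mathcal O$ and $\eta=\mathcal O^\top V^{-1}Y_k$.

Under the prior $\mathcal N(m,X)$, the posterior of $x_0$ has mean $(I+X\Omega)^{-1}(m+X\eta)$ and covariance $(I+X\Omega)^{-1}X$. This gives the estimate and (6). In the recursive filter the coefficient of $m$ is $\Psi_k(X)$, which gives the first identity in (5).

The form $(Y_k-\mathcal Om)^\top(\mathcal OX\mathcal O^\top+V)^{-1}(Y_k-\mathcal Om)$ equals the sum of the normalized squared innovations. Comparing the terms quadratic in $m$,

$$W_k(X)=\mathcal O^\top(\mathcal OX\mathcal O^\top+V)^{-1}\mathcal O=\Omega(I+X\Omega)^{-1}. \tag{7}$$

Taking $X=0$ identifies $\Phi=\Phi_k$ and $\Omega=\Omega_k$. ∎

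By (6), $\Sigma_k(X)$ is monotone in $X$. By (5), for $X,X'\ge0$,

$$\begin{gathered}S:=I+(X-X')W_k(X')=(I+X\Omega_k)(I+X'\Omega_k)^{-1},\\ \Psi_k(X)=\Psi_k(X')S^{-1},\qquad W_k(X)=W_k(X')S^{-1}.\end{gathered} \tag{8}$$

**Lemma 3.** *For every $P\in\mathcal P$,*

$$\Delta_k=\Psi_k(P^\star)(P-P^\star)W_k(P)(P-P^\star)\Psi_k(P^\star)^\top, \tag{9}$$

$$\Delta_k^{(i)}=\Sigma_k^{(i)}(P_i)-\Sigma_k^{(i)}(P_i-\Xi),\qquad \Xi=P_{i,-i}W_k^{(-i)}(P_{-i})P_{i,-i}^\top. \tag{10}$$

*Proof.* Lemma 2 gives

$$\tilde x_k=\Phi_k\big[P(I+\Omega_kP)^{-1}-(I+P^\star\Omega_k)^{-1}P^\star\big]\eta=\Psi_k(P^\star)(P-P^\star)(I+\Omega_kP)^{-1}\eta.$$

Since $\operatorname{cov}\eta=(I+\Omega_kP)\Omega_k$, we obtain (9).

With $L=0$, we have $\hat x_k^{\star(i)}=\mathcal E(x_k^{(i)}\mid Y_k^{(i)})$. Orthogonality then gives $\Delta_k^{(i)}=\Sigma_k^{(i)}(P_i)-\operatorname{cov}(x_k^{(i)}\mid Y_k)$. By (7), $\Xi$ is the covariance of $\mathcal E(x_0^{(i)}\mid Y_k^{(-i)})$. The noises of node $i$ are independent of $(x_0,Y_k^{(-i)})$. So, conditionally on $Y_k^{(-i)}$, node $i$ follows its own model with initial covariance $P_i-\Xi$. This proves (10). ∎

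Define the local matrices and the scalars

$$M_{i,k}=P_i^{1/2}\Omega_k^{(i)}P_i^{1/2},\quad Z_{i,k}=\Psi_k^{(i)}(P_i)P_i^{1/2},\quad s_{i,k}=\|M_{i,k}\|,\quad \mu_{i,k}=\sum_{j\ne i}s_{j,k}.$$

Thus $s_{j,k}$ is the largest signal-to-noise ratio with which node $j$ has observed a direction of its initial state. The standing assumptions give $\mu_{i,k}\ge\mu_{i,1}>0$. Also let

$$\nu_{i,k}(r)=\frac{r^2\mu_{i,k}}{1+(1-r^2)\mu_{i,k}},\qquad G_{i,k}(\nu)=\Sigma_k^{(i)}(P_i)-\Sigma_k^{(i)}\Big(\frac{P_i}{1+\nu}\Big).$$

For $\nu\in(0,\infty]$, (6) and the matrix inversion lemma give

$$G_{i,k}(\nu)=Z_{i,k}\big[(I+M_{i,k})^{-1}+\nu^{-1}I\big]^{-1}Z_{i,k}^\top. \tag{11}$$

We can now state the first main result.

**Theorem 4.** *Let $k\ge1$ and $r\in[0,1]$. Every $P\in\mathcal P$ with $r_i(P)\le r$ satisfies*

$$\Delta_k^{(i)}\le G_{i,k}\big(\nu_{i,k}(r)\big).$$

*For each vector $u$, there is $P\in\mathcal P$ with $r_i(P)=r$, possibly depending on $k$ and $u$, for which the two quadratic forms agree at $u$. Hence*

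$$g_{i,k}(r)=\big\|G_{i,k}\big(\nu_{i,k}(r)\big)\big\|.$$

*Proof.* We drop the index $k$. Put $\nu=\nu_i(r)$ and $\theta=r^2\mu_i/(1+\mu_i)$, so that $1-\theta=1/(1+\nu)$.

Step 1) Let $S=P_{-i}^{1/2}\Omega^{(-i)}P_{-i}^{1/2}$. It has the same norm as $(\Omega^{(-i)})^{1/2}P_{-i}(\Omega^{(-i)})^{1/2}$, whose diagonal blocks have norms $s_j$. Lemma 16 gives $\|S\|\le\mu_i$. Write $P_{i,-i}=P_i^{1/2}UP_{-i}^{1/2}$ with $\|U\|\le r$. By (5),

$$\Xi=P_i^{1/2}US(I+S)^{-1}U^\top P_i^{1/2}\le\theta P_i.$$

The upper bound follows from (10) and monotonicity.

Step 2) Take unit vectors $a_1,\dots,a_N$ and jointly Gaussian standard variables $\chi,\tau$ with correlation $\varrho$. Let $\xi_j\sim\mathcal N(0,I-a_ja_j^\top)$ be independent of each other and of $(\chi,\tau)$. Set

$$x_0^{(i)}=P_i^{1/2}(a_i\chi+\xi_i),\qquad x_0^{(j)}=P_j^{1/2}(a_j\tau+\xi_j)\quad(j\ne i). \tag{12}$$

The resulting covariance lies in $\mathcal P$ and has $r_i(P)=|\varrho|$.

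For $j\ne i$, choose $a_j$ with $M_ja_j=s_ja_j$. By Lemma 2,

$$\zeta_j:=a_j^\top P_j^{1/2}\eta^{(j)}=s_j\tau+n_j, \tag{13}$$

where the $n_j\sim\mathcal N(0,s_j)$ are independent of each other and of $x_0$. The components of the vectors $P_j^{1/2}\eta^{(j)}$ orthogonal to $a_j$ are jointly independent of $\tau$ and the $\zeta_j$. Hence $\mathcal E(\tau\mid Y^{(-i)})$ has variance $\mu_i/(1+\mu_i)$. For $\varrho=\pm r$ this gives $\Xi=\theta P_i^{1/2}a_ia_i^\top P_i^{1/2}$.

Step 3) Let $f=P_i^{1/2}\Phi^{(i)\top}u$. Since $(I-\theta a_ia_i^\top)^{-1}=I+\nu a_ia_i^\top$, equations (6) and (10) give

$$u^\top\big(G_i(\nu)-\Delta^{(i)}\big)u=f^\top\big[(I+M_i+\nu a_ia_i^\top)^{-1}-(I+M_i+\nu I)^{-1}\big]f.$$

Choose $a_i$ parallel to $h=(I+M_i+\nu I)^{-1}f$, or arbitrarily if $h=0$. Then $(I+M_i+\nu a_ia_i^\top)h=f$, so the right side vanishes. Taking for $u$ a leading eigenvector of $G_i(\nu)$ gives the last claim. ∎

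**Remark 5.** In particular, $\Delta_k^{(i)}\le G_{i,k}(\infty)$, a bound computed from the parameters of node $i$ alone. This bound also holds for a non-Gaussian, zero-mean $x_0$ with covariance in $\mathcal P$, when $\hat x_k$ is the conditional mean. Indeed, the local error covariance is still $\Sigma_k^{(i)}(P_i)$. The centralized one is at least $\Sigma_k^{(i)}(0)$, its value when $x_0$ is revealed.

### 5.2. Comparison with other schemes

A scheme that does not know the cross-correlations gains little in the worst case, even with access to all measurements. The criterion below is a minimax regret, as in [11]. The nonlinear part of the proof uses Le Cam's two-point method [12, Chapter 2].

**Proposition 6.** *Fix $i$, $k\ge1$, $r\in[0,1]$ and $u$, and let $g=u^\top G_{i,k}(\nu_{i,k}(r))u$. For every measurable function $f$ of $Y_k$ that does not depend on the off-diagonal blocks of $P$,*

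$$\sup_{P\in\mathcal P,\ r_i(P)\le r}\mathcal E\big(u^\top\hat x_k^{(i)}-f\big)^2\ge\frac g{23}.$$

*If $f$ is linear, the supremum is at least $g$, which is the value achieved by the distributed filter.*

*Proof.* We use (12), with the vectors $a_j$ chosen in the proof of Theorem 4, and vary $\varrho$.

Step 1) Let $f$ be linear. For $\varrho=\pm r$, orthogonality gives

$$\mathcal E(u^\top\hat x_k^{(i)}-f)^2=\mathcal E(u^\top x_k^{(i)}-f)^2-u^\top\Sigma_k^{(i)}(P_i)u+g.$$

The first term on the right is affine in $\varrho$, so its average over $\pm r$ is its value at $\varrho=0$. There the local filter is optimal, and this value is at least $u^\top\Sigma_k^{(i)}(P_i)u$. One of the two signs therefore gives at least $g$.

Step 2) If $z$ is a linear function of the variables of node $i$, and $z'$ is one of the variables of the other nodes, then

$$\operatorname{cov}(z,z')=\varrho\operatorname{cov}(z,\chi)\operatorname{cov}(z',\tau). \tag{14}$$

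The marginal laws of the two groups do not depend on $\varrho$.

Let $t_1$ and $t_2$ be $\mathcal E(\chi\mid Y_k^{(i)})$ and $\mathcal E(\tau\mid Y_k^{(-i)})$, scaled to unit variance. If the former is zero, let $t_1$ be any linear function of $Y_k^{(i)}$ with unit variance. Let $e=u^\top(x_k^{(i)}-\hat x_k^{\star(i)})$, which is independent of $Y_k^{(i)}$.

Regress $Y_k^{(i)}$ on $t_1$ and $Y_k^{(-i)}$ on $t_2$. By (14), the two residuals are independent of each other and of $(t_1,t_2,e)$, and their laws do not depend on $\varrho$. Also, $\operatorname{cov}(t_1,t_2)=\varrho c_0$ and $\operatorname{cov}(e,t_2)=\varrho\gamma$, for constants $c_0\in[0,1)$ and $\gamma$.

The variables $t_\pm=(t_2\pm t_1)/\sqrt2$ are independent, with variances $1\pm\varrho c_0$. Hence

$$u^\top\tilde x_k^{(i)}=\mathcal E(e\mid Y_k)=h_\varrho:=\frac{\varrho\gamma}{\sqrt2}\Big(\frac{t_+}{1+\varrho c_0}+\frac{t_-}{1-\varrho c_0}\Big).$$

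With $c=rc_0$, the case $\varrho=r$ gives $g=r^2\gamma^2/(1-c^2)$.

Step 3) Compare $\varrho=r$ and $\varrho=rc$. The variances of $(t_+,t_-)$ are $(1+c,1-c)$ and $(1+c^2,1-c^2)$, respectively. Let $q$ be the law of the data with variances $(1+c^2,1-c)$ and the same residuals. Each of the two laws differs from $q$ by increasing one variance by a factor of at most 2. Each therefore dominates $q/\sqrt2$.

The coefficient of $t_-$ in $h_r-h_{rc}$ is $r\gamma/(\sqrt2(1-c^2))$, so

$$\mathcal E_q(h_r-h_{rc})^2\ge\frac g{2(1+c)}\ge\frac g4.$$

By $(z-a)^2+(z-b)^2\ge(a-b)^2/2$, the two risks of $f$ sum to at least $g/(8\sqrt2)$. The larger is at least $g/(16\sqrt2)\ge g/23$. ∎

### 5.3. The gap of the whole network

We now turn to the norm appearing in (1).

**Theorem 7.** *For $k\ge1$, let*

$$\sigma_k=\max_ig_{i,k}(1),\qquad \omega_k=\sum_{i=1}^N\frac{\mu_{i,k}}{1+\mu_{i,k}}\|Z_{i,k}\|^2.$$

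*Then*

$$\tfrac15(\sigma_k+\omega_k)\le\max_{P\in\mathcal P}\|\Delta_k\|\le5(\sigma_k+\omega_k).$$

*Proof.* We drop the index $k$.

Step 1) Put $\Gamma=(P^\star)^{-1/2}P(P^\star)^{-1/2}$, $Z=\operatorname{diag}(Z_i)$, $M=\operatorname{diag}(M_i)$ and $V=M(I+\Gamma M)^{-1}$. By (9),

$$\Delta=Z(\Gamma-I)V(\Gamma-I)Z^\top.$$

Let $s=\sum_js_j$ and $S=\Gamma^{1/2}M\Gamma^{1/2}$. As in the proof of Theorem 4, $\|S\|\le s$. Thus

$$0\le V\le M,\qquad \Gamma V\Gamma=\Gamma^{1/2}S(I+S)^{-1}\Gamma^{1/2}\le\frac s{1+s}\Gamma.$$

Number the nodes so that $s_1$ is largest. For $i\ne1$ we then have $s_i\le\mu_i$ and $s\le2\mu_i$. Let $Z'$ be $Z$ without its first block row. Lemma 16 gives

$$\|Z'\Gamma V\Gamma Z'^\top\|\le\frac s{1+s}\sum_{i\ne1}\|Z_i\|^2\le2\omega.$$

For $0\le t\le\mu_i$ we have $t\le2[(1+t)^{-1}+\mu_i^{-1}]^{-1}$. By (11), $Z_iM_iZ_i^\top\le2G_i(\mu_i)$ for $i\ne1$. Since $\nu_i(1)=\mu_i$, it follows that $\|Z'VZ'^\top\|\le2\sigma$. Splitting off the first node with Lemma 16,

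$$\|\Delta\|\le\sigma+\|V^{1/2}(\Gamma-I)Z'^\top\|^2\le\sigma+(\sqrt{2\omega}+\sqrt{2\sigma})^2\le5\sigma+4\omega.$$

Step 2) Let $\mathcal S$ be a set of nodes, and use (12) with $\chi=\tau$. For $i\in\mathcal S$ choose $a_i$ with $\|Z_ia_i\|=\|Z_i\|$. For $j\notin\mathcal S$ choose $a_j$ with $M_ja_j=s_ja_j$.

Let $m=\sum_{j\notin\mathcal S}s_j$ and $\zeta=\sum_{j\notin\mathcal S}\zeta_j$. By (13), $\zeta$ has variance $m(1+m)$. The centralized error is orthogonal to $\zeta$. The local error at node $i$ is $Z_i(a_i\tau+\xi_i)$ plus a linear function of that node's noises. Hence $\mathcal E(\tilde x^{(i)}\zeta)=mZ_ia_i$ for $i\in\mathcal S$.

The Cauchy–Schwarz inequality and $m\le\mu_i$ now give

$$\|\Delta\|\ge\frac m{1+m}\sum_{i\in\mathcal S}\|Z_i\|^2\ge\sum_{i\in\mathcal S}\sum_{j\notin\mathcal S}\frac{s_j\|Z_i\|^2}{1+\mu_i}.$$

The average of the right side over all subsets $\mathcal S$ is $\omega/4$. Together with Theorem 4, this gives $\max_P\|\Delta\|\ge\max\{\sigma,\omega/4\}\ge(\sigma+\omega)/5$. ∎

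### 5.4. Rate of convergence of $\hat x_k^\star$ to $\hat x_k$

Consider one node and omit its superscript. The controllability decomposition, followed by a spectral splitting, gives real coordinates in which

$$A=\begin{bmatrix}A_1&*&*\\0&A_2&0\\0&0&A_3\end{bmatrix},\qquad Q=\operatorname{diag}(Q_1,0,0). \tag{15}$$

Here $(A_1,Q_1^{1/2})$ is stabilizable, the eigenvalues of $A_2$ have modulus one, and those of $A_3$ have modulus greater than one. We call the modes of $A_2$ and $A_3$ *unexcited*. These two blocks are unique up to similarity. Any block may be absent, and terms involving an absent block are omitted.

We use two known facts.

**Proposition 8.** *Let $(A,C)$ be detectable.*

1. *[6] If $A_2$ is absent, the Riccati recursion has a unique fixed point $\bar\Sigma\ge0$ for which $\bar H=H(\bar\Sigma)$ satisfies $\rho(\bar H)<1$.*
2. *[13, §4.4] If $(A,Q^{1/2})$ is stabilizable, then $\Sigma_k(0)\to\bar\Sigma$.*

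The next lemma is a version of the Floquet formula of [5].

**Lemma 9.** *Let $(A,C)$ be detectable, $A_2$ be absent and $X>0$. Let $\bar W=\lim_kW_k(\bar\Sigma)$. Then $\Theta(X)=(I+(X-\bar\Sigma)\bar W)^{-1}$ exists, and*

$$\Psi_k(X)=(I+o(1))\bar H^k\Theta(X).$$

*Proof.* By (5), $W=W_k(\bar\Sigma)$ satisfies

$$W-W\bar\Sigma W=(I+\Omega_k\bar\Sigma)^{-1}\Omega_k(I+\bar\Sigma\Omega_k)^{-1}\ge0,$$

and the inequality passes to $\bar W$. Suppose $(I+(X-\bar\Sigma)\bar W)v=0$. Multiplying by $v^\top\bar W$ gives $(\bar Wv)^\top X\bar Wv\le0$. Hence $\bar Wv=0$, and then $v=0$. So $\Theta=\Theta(X)$ exists.

By (3), $W_k(\bar\Sigma)=\bar W-(\bar H^k)^\top\bar W\bar H^k$. Put $E_k=\Theta(X-\bar\Sigma)(\bar H^k)^\top\bar W$, where $\Theta$ multiplies $X-\bar\Sigma$. Then $E_k\to0$, and (8) gives

$$\Psi_k(X)=\bar H^k(I-E_k\bar H^k)^{-1}\Theta=(I-\bar H^kE_k)^{-1}\bar H^k\Theta.\qquad∎$$

Since $\nu_{i,k}$ can grow with $k$, we need estimates that are uniform in $\nu$. Let

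$$B_k=P_i^{-1}+\Omega_k,\qquad D_k=\Phi_kB_k^{-1}=\Psi_k(P_i)P_i.$$

Then (11) reads

$$G_{i,k}(\nu)=D_k\big(B_k^{-1}+\nu^{-1}P_i\big)^{-1}D_k^\top. \tag{16}$$

Below we use complex coordinates in the second block, and transposes become adjoints. A fixed change of coordinates alters norms only by constant factors. The scaling of that block is the classical one for polynomial and trigonometric regression [14].

**Lemma 10.** *Let $(A,C)$ be detectable. Let $T_k=\operatorname{diag}(I,T_{2,k},A_3^k)$, where $T_{2,k}$ is diagonal, with entries $k^{1/2},k^{3/2},\dots,k^{m-1/2}$ for each Jordan block of $A_2$ of size $m$. The coordinates in (15) can be chosen so that:*

1. *$\hat B_k=T_k^{-*}B_kT_k^{-1}$ has a positive definite limit.*
2. *The three block columns of $\hat D_k=D_kT_k^*$ are $O(k^{-1})$, $O(k^{-1/2})$ and $O(1)$, respectively.*
3. *The $(3,3)$ block of $\hat D_k$ has an invertible limit.*
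4. *If $A_2$ is present, some basis vector $e$ of the second block satisfies $T_ke=k^{1/2}e$ and $|e^*\hat D_ke|\asymp k^{-1/2}$.*

*Proof.* Call a sequence of $3\times3$ block matrices *graded* if its diagonal blocks converge and its $(a,b)$ block is $O(k^{-|a-b|/2})$. The closure properties we need are in Lemma 17.

Step 1) Write $C=[C_1\ C_2\ C_3]$. The pair $(A_1,C_1)$ is detectable, and $\Sigma_k(0)$ is supported on the first block. By Proposition 8, $\Sigma_k(0)$ converges to a fixed point $\Pi=\operatorname{diag}(\Pi_1,0,0)$. The matrix $F=H(\Pi)$ has the same last two block rows as $A$, and its first diagonal block satisfies $\rho(F_1)<1$.

The spectra of $F_1,A_2,A_3$ are disjoint. Adding suitable linear functions of the last two coordinate blocks to the first therefore makes

$$F=\operatorname{diag}(F_1,A_2,A_3).$$

This preserves (15) and $\Pi$. Put $c=(C\Pi C^*+R)^{-1/2}C=[c_1\ c_2\ c_3]$. Since $(F,C)$ is detectable, $(A_2,c_2)$ and $(A_3,c_3)$ are observable.

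Step 2) On the generalized eigenspace of an eigenvalue $\lambda$, write $A_2=\lambda\exp(J)$ with $J$ nilpotent. By observability, $(c_2v)^*(c_2v')$ is an inner product on $\ker J$. Choose a basis of $\ker J$ that is orthonormal for it and adapted to the nested subspaces $\ker J\cap\operatorname{range}J^l$. Extend each of its vectors to a chain of maximal length.

This gives a Jordan basis $e_{a,j}$, $0\le j<m_a$, with $Je_{a,j}=e_{a,j-1}$ and $Je_{a,0}=0$. Let $\lambda_a$ be the eigenvalue of chain $a$. The vectors $c_2e_{a,0}$ belonging to one eigenvalue are orthonormal. Define $T_{2,k}e_{a,j}=k^{j+1/2}e_{a,j}$ and $p_j(t)=t^j/j!$. Uniformly in $0\le l\le k$,

$$A_2^lT_{2,k}^{-1}e_{a,j}=\lambda_a^lk^{-1/2}\big(p_j(l/k)e_{a,0}+O(k^{-1})\big). \tag{17}$$

Step 3) Let

$$\hat W_k=T_k^{-*}W_k(\Pi)T_k^{-1}=\sum_{l<k}(cF^lT_k^{-1})^*(cF^lT_k^{-1}).$$

For some $\kappa\in(0,1)$, the block columns of $cF^lT_k^{-1}$ are $O(\kappa^l)$, $O(k^{-1/2})$ and $O(\kappa^{k-l})$. So the $(1,2)$ and $(2,3)$ blocks of $\hat W_k$ are $O(k^{-1/2})$, and the $(1,3)$ block is $O(k\kappa^k)$. The $(1,1)$ block converges. The $(3,3)$ block tends to

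$$\mathcal W_3=\sum_{l\ge1}(c_3A_3^{-l})^*c_3A_3^{-l}>0.$$

For the $(2,2)$ block we use (17). Entries with $\lambda_a\ne\lambda_b$ tend to zero by summation by parts. The others are Riemann sums multiplied by $(c_2e_{a,0})^*c_2e_{b,0}=\delta_{ab}$, up to $O(k^{-1})$. The limit is

$$\mathcal W_2=\operatorname{diag}(\mathcal H_a)>0,\qquad \mathcal H_a=\Big[\int_0^1p_jp_{j'}\,dt\Big]_{0\le j,j'<m_a}.$$

In particular, $\hat W_k$ is graded.

Step 4) Since $T_k\Pi T_k^*=\Pi$, equation (8) with $X=0$ and $X'=\Pi$ gives

$$T_k^{-*}\Omega_kT_k^{-1}=\hat W_kE_k,\qquad \Phi_kT_k^{-1}=F^kT_k^{-1}E_k,\qquad E_k=(I-\Pi\hat W_k)^{-1}.$$

The matrix $I-\Pi\hat W_k$ is graded and block upper triangular, and its last two diagonal blocks are $I$. By (8), the inverse of its first diagonal block is $I+\Pi_1[\Omega_k]_{11}$.

The first block column of $\Phi_l$ has only one nonzero block, a product of $l$ factors that converge to $F_1$. It therefore decays exponentially, and (3) shows that $[\Omega_k]_{11}$ is bounded. So $I-\Pi\hat W_k$ has an invertible limit, and $E_k$ is graded.

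The sequence $T_k^{-*}P_i^{-1}T_k^{-1}$ is also graded, with limit $\operatorname{diag}([P_i^{-1}]_{11},0,0)$. Hence $\hat B_k$ is graded, with limit $\operatorname{diag}(\mathcal W_1,\mathcal W_2,\mathcal W_3)$, where $\mathcal W_1\ge[P_i^{-1}]_{11}>0$. This proves item 1.

Step 5) We have

$$\hat D_k=\operatorname{diag}\big(F_1^k,\ A_2^kT_{2,k}^{-1},\ I\big)\,E_k\hat B_k^{-1}.$$

The factor $E_k\hat B_k^{-1}$ is graded, and its last two diagonal blocks tend to $\mathcal W_2^{-1}$ and $\mathcal W_3^{-1}$. With (17), this proves items 2 and 3.

For item 4, take $e=e_{a,0}$ and $p=(p_0,\dots,p_{m_a-1})^\top$. By (17),

$$k^{1/2}\lambda_a^{-k}e^*\hat D_ke\to p(1)^\top\mathcal H_a^{-1}p(0).$$

The limit is the value at $(1,0)$ of the reproducing kernel of the polynomials of degree less than $m_a$ in $L^2[0,1]$. In the orthonormal Legendre basis, it equals

$$\sum_{j<m_a}(-1)^j(2j+1)=(-1)^{m_a-1}m_a\ne0.\qquad∎$$

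Our second main result gives the exact order of the worst-case gap.

**Theorem 11.** *Let node $i$ be detectable, and let $A_2$, $A_3$ and $\bar H$ refer to that node. Define*

$$\varphi_k(\nu)=\min\{1,\nu\|A_3^{-k}\|^2\}+\begin{cases}\min\{1,\nu\}\,\|\bar H^k\|^2,&A_2\text{ absent},\\[2pt] \min\{k,\nu\}/k^2,&A_2\text{ present}.\end{cases}$$

*There are $c\ge1$ and $k_0$, depending only on $(A^{(i)},C^{(i)},Q^{(i)},R^{(i)},P_i)$, such that*

$$c^{-1}\varphi_k\big(\nu_{i,k}(r)\big)\le g_{i,k}(r)\le c\,\varphi_k\big(\nu_{i,k}(r)\big)$$

*for all $k\ge k_0$, all $r\in[0,1]$ and every network as in Section 2 that contains this node.*

*Proof.* Both sides vanish when $r=0$. By Theorem 4, it suffices to prove $\|G_{i,k}(\nu)\|\asymp\varphi_k(\nu)$ uniformly in $\nu>0$. All constants below are independent of $\nu$.

Step 1) By item 1 of Lemma 10,

$$B_k^{-1}+\nu^{-1}P_i\asymp T_k^{-1}(I+\nu^{-1}T_kT_k^*)T_k^{-*}.$$

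Let $\hat D_{b,k}$ be the $b$-th block column of $\hat D_k$, and $T_{b,k}$ the $b$-th diagonal block of $T_k$. Then (16) gives

$$\|G_{i,k}(\nu)\|\asymp t_1+t_2+t_3,\qquad t_b=\big\|\hat D_{b,k}(I+\nu^{-1}T_{b,k}T_{b,k}^*)^{-1}\hat D_{b,k}^*\big\|.$$

Step 2) By items 2 and 3, the singular values of $\hat D_{3,k}$ are eventually bounded above and away from zero. Therefore

$$t_3\asymp\big(1+\nu^{-1}\|A_3^{-k}\|^{-2}\big)^{-1}\asymp\min\{1,\nu\|A_3^{-k}\|^2\}.$$

Step 3) Suppose $A_2$ is present. The matrix $T_{2,k}T_{2,k}^*$ is diagonal and at least $kI$, and its entry at $e$ is $k$. Hence

$$\frac{|e^*\hat D_ke|^2}{1+k/\nu}\le t_2\le\frac{\|\hat D_{2,k}\|^2}{1+k/\nu}.$$

By items 2 and 4, $t_2\asymp\min\{k,\nu\}/k^2$. This absorbs $t_1=O(\min\{1,\nu\}/k^2)$.

Step 4) Suppose $A_2$ is absent. We have $t_1\le\min\{1,\nu\}\|D_k\|^2$. Conversely, $B_k^{-1}\le P_i$ and (16) give

$$G_{i,k}(\nu)\ge\frac\nu{1+\nu}D_kP_i^{-1}D_k^*.$$

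So $t_1$ may be replaced by $\min\{1,\nu\}\|D_k\|^2$ in Step 1. Lemma 9 gives $\|D_k\|\asymp\|\bar H^k\|$. ∎

In the setting of (1), $Q$ and $C^\top R^{-1}C$ are invertible, so every node is detectable and has no unexcited modes. Theorem 11 then bounds $\|\Delta_k^{(i)}\|$ by $c\|(\bar H^{(i)})^k\|^2$ for $k\ge k_0$. Neither the constant nor the rate depends on $N$, $L$, the cross-correlations or the other nodes.

### 5.5. Conditions for convergence

It remains to find the order of $\mu_{i,k}$. For any node $j$, detectable or not, let $\pi$ be the quotient map by its unobservable subspace. The process $\pi x_k^{(j)}$ is an observable system with the same measurements. Let $A_2^{o,j}$ and $A_3^{o,j}$ be its blocks in (15). Let $m_j$ be the largest size of a Jordan block of $A_2^{o,j}$, with $m_j=0$ if that block is absent.

**Lemma 12.** *If $C^{(j)}=0$, then $s_{j,k}=0$. Otherwise,*

$$s_{j,k}\asymp1+k^{2m_j-1}+\|(A_3^{o,j})^k\|^2.$$

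*Proof.* The first claim follows from (3). The formula $\Omega=\mathcal O^\top V^{-1}\mathcal O$ gives $\Omega_k^{(j)}=\pi^\top\Omega_k^o\pi$, where $\Omega_k^o$ belongs to the quotient. Item 1 of Lemma 10, applied to the quotient, gives $1+\|\Omega_k^o\|\asymp\|T_k\|^2$. Since $s_{j,k}\ge s_{j,1}>0$, the claim follows. ∎

Thus $\mu_{i,k}$ is either bounded or grows at least linearly. For a fixed network, a detectable node $i$ and a fixed $r>0$, the order of $g_{i,k}(r)$ is as follows.

| | $r<1$, or $\mu_{i,k}$ bounded | $r=1$ and $\mu_{i,k}$ unbounded |
|---|---|---|
| $A_2$ absent | $\Vert\bar H^k\Vert^2$ | $\Vert\bar H^k\Vert^2+\min\{1,\mu_{i,k}\Vert A_3^{-k}\Vert^2\}$ |
| $A_2$ present | $k^{-2}$ | $k^{-1}+\min\{1,\mu_{i,k}\Vert A_3^{-k}\Vert^2\}$ |

For the upper left entry we used $\|A_3^{-k}\|=O(\|D_k\|)$, which follows from item 3 of Lemma 10.

Let $\alpha_i$ be the smallest modulus of an eigenvalue of the block $A_3$ of node $i$, with $\alpha_i=\infty$ if that block is absent. Let

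$$\beta_i=\max\big\{1,\ \rho(A_3^{o,j}):j\ne i\big\}.$$

**Theorem 13.** *Fix a node $i$.*

1. *$\Delta_k^{(i)}\to0$ for every positive definite $P\in\mathcal P$ if and only if node $i$ is detectable.*
2. *The following are equivalent:*
   - *(a) $\Delta_k^{(i)}\to0$ for every $P\in\mathcal P$;*
   - *(b) $\Delta_k^{(i)}\to0$ uniformly over $P\in\mathcal P$;*
   - *(c) node $i$ is detectable and $\beta_i<\alpha_i$.*

*Proof.* Step 1) Let node $i$ be detectable. If $P>0$, then $r=r_i(P)<1$ and $\nu_{i,k}(r)\le r^2/(1-r^2)$, so Theorem 11 gives convergence. If $\beta_i<\alpha_i$, Lemma 12 gives $\mu_{i,k}\|A_3^{-k}\|^2\to0$, and Theorem 11 gives (b). Clearly (b) implies (a).

Step 2) Suppose node $i$ is not detectable. There is an unobservable real vector $v$ with $v_k=(A^{(i)})^kv\not\to0$. Since $C^{(i)}v_k=0$ for all $k$, we have $\Psi_k^{(i)}(P_i)v=v_k$.

Choose $j\ne i$ and $b$ with $C^{(j)}b\ne0$. Let the only nonzero off-diagonal blocks of $P$ be $P_{i,j}=P_{j,i}^\top=\varepsilon vb^\top$. For small $\varepsilon>0$ we have $P>0$. Let $\bar b$ be $b$ placed in block $j$ and padded with zeros. By (9),

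$$\Delta_k^{(i)}=\varepsilon^2\big(\bar b^\top W_k(P)\bar b\big)v_kv_k^\top.$$

By (3), $\bar b^\top W_k(P)\bar b\ge\bar b^\top W_1(P)\bar b>0$. So $\Delta_k^{(i)}\not\to0$.

Step 3) Suppose node $i$ is detectable and $\alpha_i\le\beta_i$. Take a nonzero real or imaginary part $f$ of an eigenvector of $A_3^\top$ whose eigenvalue has modulus $\alpha_i$. Then $f_k=(A_3^{-k})^\top f$ satisfies $\|f_k\|\asymp\alpha_i^{-k}$. Scale $f$ so that $\chi=f^\top[x_0^{(i)}]_3$ has unit variance. By item 1 of Lemma 10,

$$p_k^{-1}:=\operatorname{var}(\chi\mid Y_k^{(i)})=f_k^\top[\hat B_k^{-1}]_{33}f_k\asymp\alpha_i^{-2k}.$$

Apply the same construction to the observable quotient of a node $j\ne i$, with an eigenvalue of modulus $\beta_i$. It gives a linear function $\tau$ of $x_0^{(j)}$, with unit variance, such that

$$q_k^{-1}:=\operatorname{var}(\tau\mid Y_k^{(j)})\asymp\beta_i^{-2k}.$$

Use (12) to fix a $P\in\mathcal P$ under which $\chi=\tau$. Given $\tau$, the two measurement records are independent, so $\operatorname{var}(\chi\mid Y_k)\le(p_k+q_k-1)^{-1}$. Since $\chi=f_k^\top[x_k^{(i)}]_3$, we obtain

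$$\|f_k\|^2\,\|\Delta_k^{(i)}\|\ge\frac1{p_k}-\frac1{p_k+q_k-1}\asymp\alpha_i^{-2k},$$

where we used $\beta_i\ge\alpha_i>1$. Hence $\liminf_k\|\Delta_k^{(i)}\|>0$, and (a) fails. ∎

The condition for the whole network is simpler. It agrees with the role of unexcited unstable modes in the criterion of [7].

**Corollary 14.** *We have $\Delta_k\to0$ for every $P\in\mathcal P$ if and only if all nodes are detectable and at most one has an unexcited mode of modulus greater than one. The convergence is then uniform over $\mathcal P$.*

*Proof.* By Theorem 13 and Lemma 16, convergence holds, and is uniform, exactly when (c) holds at every node. At a detectable node the dynamics on the unobservable subspace are stable. Every left eigenvector with an eigenvalue of modulus greater than one therefore annihilates that subspace. Hence the block $A_3$ of node $j$ has the same eigenvalues as $A_3^{o,j}$.

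If two nodes $i,j$ have such a block, (c) at both would give $\alpha_j\le\beta_i<\alpha_i\le\beta_j<\alpha_j$, which is impossible. If at most one does, each node has $\alpha_i=\infty$ or $\beta_i=1$, and (c) holds. ∎

### 5.6. The case of a fixed positive definite initial covariance

For a given $P>0$, the bound (1) can be replaced by an asymptotic equality.

**Corollary 15.** *Let $P>0$. Let all nodes be detectable, with no unexcited modes on the unit circle. Let $\bar H$, $\bar W$ and $\Theta(\cdot)$ refer to the stacked system, and put $W=\bar W\Theta(P)$. Then*

$$\|\Delta_k\|=(1+o(1))\,\big\|\bar H^k\,\Theta(P^\star)\,(P-P^\star)\,W^{1/2}\big\|^2.$$

*Proof.* By (3) and (8), $W_k(P)$ increases to $W$. Its range lies in that of $W$, so $(1-o(1))W\le W_k(P)\le W$. Insert this and Lemma 9 into (9). ∎

## 6. Examples

The following values come directly from the formulas above.

**Stable nodes.** The simulation in [1] uses scalar nodes with $A^{(i)}=0.2$ and $Q^{(i)}=R^{(i)}=0.1$. With $C^{(i)}=1$, we get $\rho(\bar H)\approx0.099$. The best decay factor that (1) can give is about $0.099$ per step. The true worst-case factor is about $0.0098$, for every $N$ and $L$.

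In the remaining examples, $A^{(i)}=a_i$, $Q^{(i)}=0$ and $C^{(i)}=R^{(i)}=P_i=1$. Then $s_{i,k}=\sum_{l<k}a_i^{2l}$, and Theorem 4 gives

$$g_{i,k}(r)=\frac{a_i^{2k}\,\nu_{i,k}(r)}{(1+s_{i,k})\big(1+s_{i,k}+\nu_{i,k}(r)\big)}.$$

**Integrators.** Let all $a_i=1$. For $0<r<1$,

$$g_{i,k}(r)\sim\frac{r^2}{(1-r^2)k^2},\qquad\text{whereas}\qquad g_{i,k}(1)=\frac{(N-1)k}{(1+k)(1+Nk)}.$$

By Theorem 7, $\max_P\|\Delta_k\|$ has order $1/k+N/k^2$, uniformly in $N\ge2$ and $k\ge1$.

**Two unstable nodes.** Let $N=2$, $a_1=3$ and $a_2=2$. For $0<r<1$, the gaps have orders $9^{-k}$ and $4^{-k}$. For $r=1$,

$$g_{1,k}(1)\sim\frac{64}3\Big(\frac49\Big)^k,\qquad g_{2,k}(1)\to3.$$

Both local filters are exponentially stable. Even so, the gap at node 2 persists, and the rate at node 1 depends on the pole of node 2.

## 7. Conclusion

For the networks of Section 2, the worst-case loss of a node equals the difference between two solutions of its own Riccati equation. The other nodes only determine how much one initial condition is scaled. From this identity we obtained the minimax property of the distributed filter, two-sided bounds for the whole network, the exact worst-case order at every detectable node, and necessary and sufficient conditions for convergence. We have not optimized the constants 5 and 23, nor determined the order of the gap at an undetectable node.

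## Appendix A. Some lemmas

**Lemma 16.** *A positive semidefinite block matrix $S$ satisfies $\|S\|\le\sum_j\|S_{jj}\|$.*

*Proof.* Let $E_j$ be the projection onto block $j$. Then $S=\sum_jS^{1/2}E_jS^{1/2}$, and $\|S^{1/2}E_jS^{1/2}\|=\|E_jSE_j\|$. ∎

**Lemma 17.** *Sums and products of graded sequences are graded. If a graded sequence has an invertible limit, then its inverse, defined for large $k$, is graded.*

*Proof.* The claim for sums is clear, and that for products follows from $|a-c|+|c-b|\ge|a-b|$. For the inverse, split the sequence into its block diagonal part $S_k$ and the remainder $E_k=O(k^{-1/2})$. Then

$$(S_k+E_k)^{-1}=S_k^{-1}-S_k^{-1}E_kS_k^{-1}+O(k^{-1}),$$

and each term on the right is graded. ∎
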